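\documentclass[a4paper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EX}{\mathrm{EX}}\newcommand{\AX}{\mathrm{AX}}
\newcommand{\EF}{\mathrm{EF}}\newcommand{\AF}{\mathrm{AF}}
\newcommand{\EG}{\mathrm{EG}}\newcommand{\AG}{\mathrm{AG}}
\newcommand{\EU}{\mathrm{EU}}\newcommand{\AU}{\mathrm{AU}}
\newcommand{\ER}{\mathrm{ER}}\newcommand{\AR}{\mathrm{AR}}
\newcommand{\Op}{\mathit{Op}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\lo}{\mathit{lo}}\newcommand{\hi}{\mathit{hi}}
\newcommand{\nd}[1]{\langle #1\rangle}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\DeclareMathOperator{\post}{post}

\begin{document}

\title{\Large\bf Delimiting the Paige-Tarjan Speedup:\\
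A Conditional Dichotomy for CTL Fragments\\ with Conjunction and Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Paige-Tarjan algorithm (GPT) of Ranzato and Tapparo refines an abstract model until it strongly preserves a given language. On Kripke structures with $n$ states and $m$ transitions, its instances for bisimulation, for stuttering equivalence and for the reachability operator $\EF$ take $O(nm)$ time. The first two problems can be solved in $O(m\log n)$ time. We show that, under the directed $k$-cycle hypothesis, the third cannot be solved in $O(m^{2-\varepsilon})$ time, even for one atomic proposition and one pair of states. We then classify all the languages generated by conjunction, disjunction, any set of the ten CTL operators and, optionally, negation. They reduce to 81 cases. In five of them the coarsest strongly preserving partition can be computed in $O(m\log n)$ time. In the other 76 it can be computed in $nm^{1+o(1)}$ time and, under the same hypothesis, the exponent of this bound is optimal on sparse structures.
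\end{abstract}

\section{Introduction}

\paragraph*{Motivations.}
Paige and Tarjan \cite{pt87} compute bisimulation in two stages: a simple refinement procedure that takes $O(nm)$ time, and a speedup of it to $O(m\log n)$. Ranzato and Tapparo \cite{rt08} generalized the first stage by abstract interpretation. Their algorithm GPT is parameterized by a language $\cL$ and yields the coarsest partition $P_\cL$ that strongly preserves $\cL$. They give three applications: divergence blind stuttering equivalence, simulation equivalence, and a new $O(nm)$-time algorithm for the language
$$\varphi ::= p \mid \varphi_1\wedge\varphi_2 \mid \neg\varphi \mid \EF\varphi .$$

It is natural to ask for which languages the second stage can be generalized too. For stuttering equivalence it can \cite{gjkw17}, while for simulation there is a conditional quadratic lower bound \cite{gm24}. We know of no answer for the $\EF$ language, and neither case suggests one. Simulation algorithms refine a relation with up to $n^2$ pairs. The $\EF$ instance only refines a partition, at most $n$ times, and it distinguishes fewer states than stuttering equivalence does.

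\paragraph*{The Languages.}
We answer the question for every \emph{fragment}, by which we mean a language generated by $\wedge$, $\vee$, possibly $\neg$, and any subset of
$$\EX,\ \EU,\ \EF,\ \ER,\ \EG,\qquad \AX,\ \AR,\ \AG,\ \AU,\ \AF .$$
As in GPT, the atoms are the unions of blocks of the input partition. Simple definability rules reduce these $2^{11}$ fragments to 81 \emph{saturated} ones.

\paragraph*{Main Results.}
Our lower bounds assume the $k$-cycle hypothesis \cite{ahrvw19,lv20}: there is no $\varepsilon>0$ such that, for every fixed $k$, directed cycles of length $k$ can be detected in $O(m^{2-\varepsilon})$ time. The reductions and the algorithms are unconditional. Theorem~\ref{main} establishes the following points.
\begin{itemize}
\item[(1)] For five saturated fragments, $P_\cL$ can be computed in $O(m\log n)$ time. They are generated by the Boolean connectives together with one of $\varnothing$, $\{\EX\}$, $\{\EU\}$, $\{\EU,\AF\}$ and $\{\AU\}$. The first is trivial and the next three are known.
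\item[(2)] For each of the other 76, the hypothesis rules out $O(m^{2-\varepsilon})$ time, even for comparing two states of a sparse structure with a bounded number of labels. For the $\EF$ language one atomic proposition is enough. Hence the $O(nm)$ bound of \cite{rt08} cannot be improved by a polynomial factor on sparse structures.
\item[(3)] For every fragment, $P_\cL$ can be computed deterministically in $nm^{1+o(1)}$ time.
\end{itemize}
Thus, under the hypothesis, the exponent on sparse structures is always $1$ or $2$. It is not monotone in the expressive power of the language. With negation, each set in the sequence $\{\AF\}$, $\{\AU\}$, $\{\AU,\EF\}$, $\{\AU,\EU\}$ defines the operators of the previous one, and the exponents are $2,1,2,1$.

\section{Background}

\subsection{Notation and Preliminaries}

\paragraph{Kripke Structures.}
A Kripke structure $\cK=(\Sigma,\to,\ell)$ has $n$ states, a total relation $\to$ with $m\ge n$ transitions, and a label $\ell(s)$ for each state $s$. The labels induce a partition $P_\ell$. One atomic proposition corresponds to two labels. The set of successors of $s$ is $\post(s)$, and every state reaches itself. Running times refer to the word RAM.

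\paragraph{Operators.}
We use the same symbol for an operator and for its interpretation on $\wp(\Sigma)$. The sets $\EX(T)$ and $\AX(T)$ consist of the states with, respectively, some successor and all successors in $T$. Moreover,
$$\EU(S,T)=\mu Z.\,T\cup(S\cap\EX(Z)),\qquad \AU(S,T)=\mu Z.\,T\cup(S\cap\AX(Z)),$$
$\EF(T)=\EU(\Sigma,T)$ and $\AF(T)=\AU(\Sigma,T)$. The dual of an operator is obtained by complementing its arguments and its result. The \emph{existential} operators $\EX,\EU,\EF,\ER,\EG$ are, in this order, the duals of the \emph{universal} operators $\AX,\AR,\AG,\AU,\AF$. We recall that
\begin{equation}\label{release}
\EG(T)=\ER(\varnothing,T),\qquad \ER(S,T)=\EU(T,S\cap T)\cup\EG(T).
\end{equation}

\paragraph{Strong Preservation.}
A set $\Op$ of these operators generates the fragment $\cL$ given by
$$\varphi::= a\mid\varphi_1\wedge\varphi_2\mid\varphi_1\vee\varphi_2\mid f(\vec\varphi)\qquad(f\in\Op),$$
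where $a$ ranges over the unions of blocks of $P_\ell$, including $\varnothing$ and $\Sigma$. A label also denotes the atom for its block. Negation can be pushed to the atoms, so allowing it amounts to closing $\Op$ under duals.

We write $s\le t$ if every formula of $\cL$ that holds at $s$ holds at $t$, and $s\equiv t$ if $s\le t\le s$. The classes of $\equiv$ form $P_\cL$. Adding states that cannot be reached from the old ones does not change $\le$ on the old states.

For a relation $R$ on $\Sigma$, let $R(s)=\{t\mid sRt\}$ and $R(X)=\bigcup_{s\in X}R(s)$. A set $X$ is \emph{$R$-closed} if $R(X)\subseteq X$. The sets definable in $\cL$ are exactly the $\le$-closed sets. Indeed, $\{t\mid s\le t\}$ is a finite intersection of definable sets, and each $\le$-closed set is a finite union of sets of this form. The definable sets form the disjunctive abstract domain that GPT computes for $\cL$.

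\subsection{Graph Problems}\label{graphs}

\paragraph{Cycles and Paths.}
The \emph{$k$-cycle hypothesis} \cite{ahrvw19,lv20} states that for every $\varepsilon>0$ there is a $k$ such that no algorithm detects a cycle of length $k$ in a directed graph $(V,E)$ in $O(|E|^{2-\varepsilon})$ time. Our reductions start from two intermediate problems.
\begin{itemize}
\item[--] \textsc{Pairs}. Given a directed graph $G=(V,E)$ and $q$ pairs of vertices $(u_i,w_i)$, does $u_i$ reach $w_i$ for some $i$?
\item[--] \textsc{SubsetPath}. We are given a graph $G=(V,E)$ with nonempty layers $V_0,\dots,V_k$, $k\ge1$, in which each edge goes from some $V_j$ to $V_{j-1}$. Each $v\in V_k\cup V_0$ carries a set $C(v)\subseteq\{1,\dots,d\}$, which is nonempty if $v\in V_k$. Does some $v\in V_k$ reach some $w\in V_0$ with $C(v)\subseteq C(w)$?
\end{itemize}

For fixed $k$, colour coding \cite{ayz95} constructs, deterministically and in near-linear time, $O(\log|V|)$ colourings $V\to\{0,\dots,k-1\}$ such that each sequence of $k$ distinct vertices gets the colours $k-1,\dots,0$ in one of them. Given a colouring, let $V_0,\dots,V_{k-1}$ be its classes, let $V_k$ be a copy of $V_0$, and keep the edges from $V_j$ to $V_{j-1}$. There is a $k$-cycle iff, for some colouring, the copy of some $v\in V_0$ reaches $v$.

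For each colouring this is an instance of \textsc{Pairs} with $q\le|V|$. It is also an instance of \textsc{SubsetPath} with $d=O(\log|V|)$: assign to $v$ and to its copy the set of all pairs $(j,\text{$j$-th bit of the name of }v)$.

\paragraph{Dynamic Components.}
Our general algorithm uses the following results on strongly connected components (s.c.c.'s).

\begin{theorem}[{\cite[Theorem~1.8]{cklmp24}, \cite[Theorem~1.8]{bcklmps24}}]\label{scc}
Let a directed graph with at most $m$ edges undergo only edge insertions, or only edge deletions. Its s.c.c.'s can be maintained explicitly by a deterministic algorithm in total time $m^{1+o(1)}$.
\end{theorem}

Here each vertex stores an identifier of its component, so the bound also covers the number of changes of identifiers.

\section{Fragments and Their Refiners}

\subsection{Saturated Fragments}

We call $\Op$, and the fragment it generates, \emph{saturated} if it is closed under the rules
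$$\EX\Rightarrow\EU,\EG;\qquad \EU\Rightarrow\EF;\qquad \ER\Rightarrow\EG;\qquad \EU,\EG\Rightarrow\ER$$
and under their duals. Applying a rule does not change the definable sets of a finite structure. For the first rule this holds because fixpoints are reached after finitely many iterations. For the others it follows from the definition of $\EF$ and from (\ref{release}). We may therefore assume that $\Op$ is saturated.

The existential part of a saturated set is one of the following nine:
\begin{gather}
\varnothing,\quad \{\ER,\EG\},\quad \{\EU,\EF\},\quad \{\EU,\EF,\ER,\EG\},\quad \{\EX,\EU,\EF,\ER,\EG\};\label{easy}\\
\{\EF\},\quad \{\EF,\EG\},\quad \{\EF,\ER,\EG\},\quad \{\EG\}.\label{hard}
\end{gather}
The universal part is chosen independently among their duals, which gives 81 fragments. Nine of them are \emph{balanced}, that is, closed under duals. In these, negation is available and $\le$ coincides with $\equiv$. A fragment is \emph{easy} if it is balanced and its existential part occurs in (\ref{easy}).

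Replacing all the operators by their duals complements the definable sets. It therefore reverses $\le$ and leaves $P_\cL$ unchanged.

\begin{example}
Consider the three applications in \cite[Section~5]{rt08}. The stuttering language is easy, with existential part $\{\EU,\EF\}$. The reachability language is balanced but not easy. The simulation language is generated by $\wedge$ and $\EX$. Both distribute over $\vee$, so adding $\vee$ does not change its partition. The resulting fragment is unbalanced.\qed
\end{example}

\subsection{Local Refiners}

GPT repeatedly looks for a \emph{refiner}: a tuple of sets in the current domain whose image under an operator is not in the domain. For an additive operator it is enough to try one set per block, but $\AF$ and $\AU$ are not additive. We show that the transitions always provide $O(m)$ candidates. Consider the following conditions on a relation $R$:
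$$
\begin{array}{lll}
(\EX) & R(s)\subseteq\EX(R(s')) & \text{for all } s\to s';\\
(\EF) & R(s)\subseteq\EF(R(s')) & \text{for all } s\to s';\\
(\EU) & R(s)\subseteq\EU(R(s),R(s')) & \text{for all } s\to s';\\
(\AF) & R(s)\subseteq\AF(R(\post(s))) & \text{for all } s;\\
(\AU) & R(s)\subseteq\AU(R(s),R(\post(s))) & \text{for all } s.
\end{array}
$$
If $f$ is the dual of one of these five operators $g$, then $R$ satisfies $(f)$ when $R^{-1}$ satisfies $(g)$.

\begin{lemma}\label{local}
Let $f$ be any of the ten operators.
\begin{itemize}
\item[{\rm (i)}] If $R$ satisfies $(f)$, then $f$ maps $R$-closed sets to $R$-closed sets.
\item[{\rm (ii)}] If $R$ is a preorder, the converse holds.
\end{itemize}
\end{lemma}
\begin{proof}
A set is $R$-closed iff its complement is $R^{-1}$-closed, so we only need to treat the five displayed conditions.

(i) Let $S$ and $T$ be $R$-closed. If $s\to s'\in T$, then $(\EX)$ gives $R(s)\subseteq\EX(R(s'))\subseteq\EX(T)$.

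Let $Z=\AU(S,T)$. We show $R(s)\subseteq Z$ by induction on the iteration at which $s$ enters $Z$. If $s\in T$, then $R(s)\subseteq T$. Otherwise $s\in S$ and all its successors entered earlier, so $R(\post(s))\subseteq Z$. By $(\AU)$, $R(s)\subseteq\AU(S,Z)=Z$. For $\EU$ we argue in the same way with one successor that entered earlier. For $\AF$ and $\EF$ we take $S=\Sigma$.

(ii) By transitivity, the arguments of each right-hand side are $R$-closed, so the right-hand side is $R$-closed. By reflexivity it contains $s$. Hence it contains $R(s)$.
\end{proof}

\begin{corollary}\label{largest}
The preorder $\le$ is the largest relation that relates only equally labelled states and satisfies $(f)$ for all $f\in\Op$.
\end{corollary}
\begin{proof}
It has these properties by Lemma~\ref{local}~(ii). If $R$ has them, then every definable set is $R$-closed by Lemma~\ref{local}~(i) and induction on formulae. Thus $R$ is contained in $\le$.
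\end{proof}

\section{Lower Bounds}

We give three reductions. The first covers the first three balanced fragments in (\ref{hard}), the second covers the fourth, and the third covers the 72 unbalanced fragments. Each runs in time linear in the size bounds stated for its output. By repeating a pair, we assume that $q\ge2$ is a power of two in every instance of \textsc{Pairs}.

\subsection{Languages Expressing Reachability}

The operator $\EF$ cannot detect a transition that duplicates an existing path. Deciding whether an added transition can be detected is therefore a reachability query. We show how to combine many such queries using only two labels.

\begin{theorem}\label{ef}
Let $\cL$ be generated by the Boolean connectives, $\EF$ and any subset of $\{\AF,\AU\}$. From an instance of \textsc{Pairs} one can construct a Kripke structure with two labels, $|V|+O(q)$ states and $|E|+O(|V|+q)$ transitions, and states $s,t$ such that $s\equiv t$ iff the instance is positive.
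\end{theorem}
\begin{proof}
Every state will have a self-loop, which we do not mention again. Then $\AF(T)=\AU(S,T)=T$, so we may assume that $\EF$ is the only temporal operator. The labels are $p$ and $\neg p$.

\smallskip\noindent
(1) \emph{Ranks.} The rank of a state is the largest number of label changes along a path from it. All ranks will be finite. The property of having rank at least $j$ is defined by $\rho_j$, where $\rho_0=\mathit{true}$ and
$$\rho_{j+1}=\big(p\wedge\EF(\neg p\wedge\rho_j)\big)\vee\big(\neg p\wedge\EF(p\wedge\rho_j)\big).$$
Call a state \emph{strict} if all the other states it reaches have smaller rank. Let $X$ be a nonempty set of strict states with a common label and a common rank $j$. In this proof, $\nd X$ denotes a new state with the opposite label and with transitions to $X$. It is strict and has rank $j+1$. If $Y$ is another such set, with the same label and rank, then
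$$\nd X\equiv\nd Y\quad\text{iff}\quad X\text{ and }Y\text{ meet the same classes of }\equiv.\eqno(*)$$
For the forward direction, $\nd X$ satisfies $\EF(\rho_j\wedge\neg\rho_{j+1}\wedge\varphi)$ iff some state of $X$ satisfies $\varphi$. The converse follows by induction on formulae, since $\nd X$ satisfies $\EF\varphi$ iff it satisfies $\varphi$ or some state of $X$ satisfies $\EF\varphi$.

\smallskip\noindent
(2) \emph{Markers.} Take two sinks $z$ and $z'$, labelled $p$ and $\neg p$. Add two states labelled $p$, one with a transition to $z'$ and one with transitions to both sinks. They are strict, have rank $1$, and are distinguished by $\EF(p\wedge\neg\rho_1)$. They form the first generation.

From a generation of $r\ge2$ pairwise inequivalent states, the states $\nd{x,y}$, with $x=y$ allowed, give by $(*)$ a new generation of $r(r+1)/2\ge 3r/2$ pairwise inequivalent states. We stop as soon as one generation contains $q+1$ states $c_0,\dots,c_q$. This uses $O(q)$ states and transitions. Let $h$ and $\lambda$ be the rank and the label of the $c_i$.

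\smallskip\noindent
(3) \emph{Queries.} Add the graph $G$ and give its vertices the label opposite to $\lambda$. Add transitions $v\to c_0$ for all $v\in V$ and $w_i\to c_i$ for $1\le i\le q$. Each vertex of $G$ now has rank $h+1$. For each $i$, add states $a_i,b_i$ labelled $\lambda$, with transitions
$$a_i\to u_i,\qquad b_i\to u_i,\qquad b_i\to c_i .$$
These states are strict and have rank $h+2$.

If $u_i$ reaches $w_i$, then $a_i$ and $b_i$ reach the same states apart from themselves, so $a_i\equiv b_i$ by induction on formulae. Otherwise $a_i$ does not reach $c_i$. The states of rank $h$ are exactly $c_0,\dots,c_q$, so $\{c_i\}$ is definable, and $\EF(\{c_i\})$ separates $b_i$ from $a_i$. Thus $a_i\equiv b_i$ iff $u_i$ reaches $w_i$.

\smallskip\noindent
(4) \emph{Disjunction.} Given pairs $(x,y)$ and $(x',y')$ of strict states with a common label and rank, form the pair
$$\big\langle\nd{x,x'},\nd{y,y'}\big\rangle,\qquad\big\langle\nd{x,y'},\nd{y,x'}\big\rangle .$$
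If $x\equiv y$ or $x'\equiv y'$, these two states are equivalent by $(*)$. Conversely, if they are equivalent, then $\nd{x,x'}$ is equivalent to $\nd{x,y'}$ or to $\nd{y,x'}$. An equality $\{A,B\}=\{A,C\}$ between sets of classes forces $B=C$, so $x'\equiv y'$ or $x\equiv y$. Combining the pairs $(a_i,b_i)$ in this way along a complete binary tree adds $O(q)$ states and transitions and yields $(s,t)$.
\end{proof}

\subsection{Towers}

The other two reductions use layered structures in which every existential operator can express one step.

Let $\cK_0$ be a Kripke structure with a distinguished label $p$. Its $p$-states have \emph{level} $0$, and its other states have no level. We call $\cK_0$ \emph{separated} if no $p$-state reaches a different $p$-state. A \emph{tower} over $\cK_0$ adds new states, each with a level $i\ge1$ and a \emph{tag} in $\{0,1\}$. All successors of a new state of level $i$ have level $i-1$, and its label is the pair $(i\bmod2,\text{tag})$. These four labels are fresh. The old states get no new transitions.

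From now on, for a nonempty set $X$ of states of one level, $\nd X_c$ denotes a new state with successor set $X$ and tag $c$. We omit $c$ when it is $0$.

\begin{lemma}\label{tower}
Let $\Op$ be saturated and contain an existential operator. Assume that $\EX\in\Op$ or that $\cK_0$ is separated. Let $s,t$ be states of a tower over $\cK_0$ with the same level $i\ge1$ and the same tag.
\begin{itemize}
\item[{\rm (i)}] If each successor of $s$ is below some successor of $t$, and each successor of $t$ is above some successor of $s$, then $s\le t$.
\item[{\rm (ii)}] If $s\le t$, then each successor of $s$ is below some successor of $t$.
\end{itemize}
Moreover, if $\EG\in\Op$, then states of different levels are inequivalent.
\end{lemma}
\begin{proof}
(i) For every definable $Z$, the hypothesis shows that $s\in\EX(Z)$ implies $t\in\EX(Z)$, and likewise for $\AX(Z)$. The value $Z$ of any other operator is, by its fixpoint equation, a positive Boolean combination of its arguments and of $\EX(Z)$ or $\AX(Z)$. By induction, every formula that holds at $s$ holds at $t$.

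(ii) For any $\varphi$ we construct a formula $N(\varphi)$ of $\cL$ that agrees with $\EX\varphi$ at level $i$. The claim follows by letting $\varphi$ define the states above a given successor of $s$. If $\EX\in\Op$ there is nothing to do. Otherwise $\cK_0$ is separated, and $\Op$ contains $\EF$ or $\EG$. Let $\pi_j$ be the atom for the new states whose level has the parity of $j$.

Suppose that $\EF\in\Op$. Put $h_0=p$ and $h_j=\pi_j\wedge\EF h_{j-1}$. For $j\ge1$, $h_j$ holds exactly at the levels $j,j+2,j+4,\dots$ Hence the states that satisfy $h_{i-1}$ and are reachable from a state of level $i$ are exactly its successors. For $i=1$ this uses separation. We take $N(\varphi)=\EF(h_{i-1}\wedge\varphi)$.

Suppose that $\EG\in\Op$. Let $g_0$ be the atom for the states of $\cK_0$, and $g_{-1}$ the atom for those not labelled $p$. Put $g_j=\EG(\pi_j\vee g_{j-1})$ for $j\ge1$. By induction, $g_j$ holds exactly in $\cK_0$ and at the levels up to $j$: every path from a higher level crosses level $j+1$, where both disjuncts fail. This does not use separation, and it proves the last assertion of the lemma. We take $N(\varphi)=\EG(\pi_i\vee\varphi\vee g_{i-2})$. On a path from level $i$, the first state satisfies $\pi_i$, and the second satisfies neither $\pi_i$ nor $g_{i-2}$. Each later state satisfies $g_{i-2}$ or, if $i=1$, may equal the second. So the path is a witness for $N(\varphi)$ iff its second state satisfies $\varphi$.
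\end{proof}

Towers can represent tuples of states of one level. Put $[x]=x$ and, for $r$ a power of two,
$$[x_1,\dots,x_{2r}]=\big\langle\,\nd{[x_1,\dots,x_r]}_0,\ \nd{[x_{r+1},\dots,x_{2r}]}_1\,\big\rangle .$$
Other lengths are padded by repeating the last entry. A tuple of length $r$ takes $O(r)$ states and transitions. States with different tags are incomparable, so under the hypotheses of Lemma~\ref{tower} we get by induction
\begin{equation}\label{tuple}
[x_1,\dots,x_r]\le[y_1,\dots,y_r]\quad\text{iff}\quad x_j\le y_j\text{ for all }j.
\end{equation}

\subsection{The Language Expressing Inevitability}

The operator $\AF$ cannot detect an added transition if every path from its target meets one of the old successors. We use the old successors to block all the paths except those from $u_i$ to $w_i$.

\begin{theorem}\label{af}
Let $\cL$ be generated by the Boolean connectives and $\AF$. From an instance of \textsc{Pairs} one can construct a Kripke structure with at most $17$ labels, at most $|V|+O(q)$ states and at most $|E|+O(|V|+q\log q)$ transitions, and states $s,t$ such that $s\equiv t$ iff the instance is negative.
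\end{theorem}
\begin{proof}
By contracting s.c.c.'s and removing loops, assume that $G$ is acyclic. Index the pairs by the bit strings $i$ of length $\log_2q$, and let $\sigma$ range over the strings of at most that length. Each of the following steps uses fresh labels.
\begin{itemize}
\item[(1)] Start with a state $y_\epsilon$ that has a self-loop. Build over it the tower $y_{\sigma c}=\nd{y_\sigma}_c$, for $c\in\{0,1\}$.
\item[(2)] Add $G$, with one label, and a state $\tau$ with a self-loop and its own label. Add transitions $v\to\tau$ for all $v\in V$ and $w_i\to y_i$ for all $i$.
\item[(3)] Add equally labelled states $e_i$ with transitions $e_i\to u_i$. They form level $0$ of a second tower, with states $x_\sigma$. The successor of $x_i$ is $e_i$, and for shorter $\sigma$ the successors of $x_\sigma$ are $x_{\sigma0}$ and $x_{\sigma1}$. The tag of $x_\sigma$ is the last bit of $\sigma$, and that of $x_\epsilon$ is $0$.
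\item[(4)] Let $U_i$ consist of $\tau$ and of all $x_\sigma$ and $y_\sigma$ such that $\sigma$ is obtained from a nonempty prefix of $i$ by flipping its last bit. Add equally labelled states $a_i,b_i$ with
$$\post(a_i)=U_i,\qquad\post(b_i)=U_i\cup\{x_\epsilon\}.$$
\item[(5)] Take the $a_i$ and $b_i$ as level $0$ of a third tower, and let $s=[a_i]_i$ and $t=[b_i]_i$.
\end{itemize}
There are at most $5+2+5+1+4=17$ labels, and each tower is built over a separated structure. By (\ref{tuple}) it suffices to show that $a_i\equiv b_i$ iff $u_i$ does not reach $w_i$.

An infinite path from $x_\epsilon$ descends to some $e_j$ and enters $G$. It then ends in $\tau$, or leaves $G$ by a transition $w_l\to y_l$ and ends in $y_\epsilon$. It avoids $U_i$ iff it is of the second kind and $j=l=i$. Therefore $x_\epsilon\in\AF(U_i)$ iff $u_i$ does not reach $w_i$.

Suppose that $x_\epsilon\in\AF(U_i)$. We show by induction that no formula separates $a_i$ from $b_i$. The only nontrivial case is $\AF(T)$, where $T$ contains neither state. Then $a_i\in\AF(T)$ iff $U_i\subseteq\AF(T)$. This inclusion implies $x_\epsilon\in\AF(\AF(T))=\AF(T)$, so it is also equivalent to $b_i\in\AF(T)$.

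Suppose instead that a path $\xi$ from $x_\epsilon$ avoids $U_i$. Let $T$ be the union of the classes that meet $U_i$, which is definable. The class of $\tau$ is a singleton. By Lemma~\ref{tower}, any other state of $U_i$ can only be equivalent to states of the same tower with the same level and tag. The state of $\xi$ at that level has the opposite tag. Hence $\xi$ avoids $T$, and $b_i\notin T$ because of its label. Thus $a_i\in\AF(T)$ and $b_i\notin\AF(T)$.
\end{proof}

\subsection{Unbalanced Fragments}

We first show that the preorder of an unbalanced fragment fails to be symmetric on a structure with five states. A single strict inequality is then enough to encode set inclusion.

\begin{lemma}\label{seed}
Let $\Op$ be saturated and contain an existential operator but not its dual. There is a structure $\cK_0$ with four labels whose $p$-states are two states $\lo,\hi$ such that $\lo\le\hi$ and $\hi\not\le\lo$. It is separated unless $\EX\in\Op$.
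\end{lemma}
\begin{proof}
Choose an existential $f\in\Op$ whose dual is not in $\Op$, taking $f=\EG$ if possible. Besides $\lo$ and $\hi$, the structure has states $x,y,z$, each labelled by its own name, with transitions $y\to x\to z\to z$. The other transitions are given by row $f$ of the following table.
$$
\begin{array}{|c|l|l|l|l|}
\hline
f&\post(\lo)&\post(\hi)&\text{universal operators}&\text{formula}\\
\hline
\EX& z&\lo,z&\AR,\AG,\AU,\AF&\EX p\\
\EU&\lo,x&\hi,x,z&\AG,\AU,\AF&\EU(p,z)\\
\EF&\lo&\hi,z&\AU,\AF&\EF z\\
\EG& z&\hi,z&\AR,\AG&\EG p\\
\ER& y,z&x,y,z&\AG,\AF&\ER(x,p\vee x)\\
\hline
\end{array}
$$
The formula holds at $\hi$ and fails at $\lo$. Only the first structure is not separated.

By saturation, every universal operator of $\Op$ is listed in row $f$. For the last row, note that $\EG\in\Op$, so $\AF\in\Op$ by the choice of $f$. Then $\AU\notin\Op$ excludes $\AR$, and hence $\AX$.

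Let $R$ be the identity together with $(\lo,\hi)$. We check that $R$ satisfies $(\EX)$ and the conditions of the listed operators. The inclusions are trivial when their left-hand side is a singleton. So we only consider $s=\lo$ for $R$, and $s=\hi$ for $R^{-1}$. Note that $(\AU)$ implies $(\AF)$ and $(\AR)$ implies $(\AG)$.
\begin{itemize}
\item[--] $(\EX)$ holds in all rows. A successor of $\lo$ is either a successor of $\hi$, or it is $\lo$ and $\hi\to\hi$.
\item[--] $(\AU)$ holds in row $\EX$, where all paths from $\hi$ stay in $\{\lo,\hi\}$ until they reach $z$. It holds in rows $\EU$ and $\EF$, where $\hi\in R(\post(\lo))$.
\item[--] $(\AF)$ holds in row $\ER$, where all paths from $\hi$ reach $z$.
\item[--] $(\AR)$ holds in rows $\EX$ and $\EG$. Each successor $s'$ of $\hi$ is a successor of $\lo$ or has $\lo\in R^{-1}(s')$.
\item[--] $(\AG)$ holds in rows $\EU$ and $\ER$, where $\lo$ reaches every successor of $\hi$ other than $\hi$.
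\end{itemize}
By Lemma~\ref{local}~(i), $R$-closed sets are preserved by the listed operators and by $\EX$. By fixpoint iteration, they are preserved by all existential operators. So every definable set is $R$-closed, and $\lo\le\hi$.
\end{proof}

\begin{theorem}\label{unb}
Let $\cL$ be a saturated unbalanced fragment. From an instance of \textsc{SubsetPath} one can construct a Kripke structure with at most $8$ labels, $O(M)$ states and $|E|+O(M)$ transitions, where $M=(k+d)|V|+d^2$, and states $s,t$ such that $s\equiv t$ iff the instance is negative.
\end{theorem}
\begin{proof}
By passing to the dual fragment if necessary, we may apply Lemma~\ref{seed}. We build a tower over $\cK_0$. Let $J=\{1,\dots,d\}$. For $X\subseteq J$, let $\code X$ be the tuple of length $d$ with $\hi$ at the positions in $X$ and $\lo$ elsewhere. By (\ref{tuple}), $\code X\le\code Y$ iff $X\subseteq Y$. We only build the $O(|V|+d)$ such tuples that occur below.

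For each $j\le k$ we define a state $\bot_j$, a state $\hat u$ for each $u\in V_j$, and a nonempty set of states $D_{v,j}$ for each $v\in V_k$. For $j=0$, let
$$\bot_0=\code\varnothing,\qquad \hat u=\code{C(u)},\qquad D_{v,0}=\{\code{J\smallsetminus\{i\}}\mid i\in C(v)\}.$$
For $j\ge1$, let
$$\bot_j=\nd{\bot_{j-1}},\qquad \hat u=\big\langle\{\bot_{j-1}\}\cup\{\hat w\mid(u,w)\in E\}\big\rangle,\qquad d_{v,j}=\nd{D_{v,j-1}},\qquad D_{v,j}=\{d_{v,j}\}.$$
By Lemma~\ref{tower}~(i) and induction, $\bot_j$ is below all the states defined for the index $j$. We claim that, for $u\in V_j$,
$$\hat u\text{ is below some state of }D_{v,j}\quad\text{iff}\quad u\text{ reaches no }w\in V_0\text{ with }C(v)\subseteq C(w).$$
For $j=0$, both sides say that $C(u)$ misses an element of $C(v)$. Let $j\ge1$. Each successor of $d_{v,j}$ is above the successor $\bot_{j-1}$ of $\hat u$. By Lemma~\ref{tower}, $\hat u\le d_{v,j}$ therefore holds iff, for each $(u,w)\in E$, the state $\hat w$ is below some state of $D_{v,j-1}$. The claim follows by induction.

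Now form three tuples indexed by $v\in V_k$:
$$A=[\hat v]_v,\qquad B=[d_{v,k}]_v,\qquad Z=[\bot_k]_v .$$
By (\ref{tuple}), $Z\le A$ and $Z\le B$, while $A\le B$ iff the instance is negative. Let $s=\nd{Z,A,B}$ and $t=\nd{Z,B}$. If $A\le B$, then Lemma~\ref{tower}~(i) gives both $s\le t$ and $t\le s$. Conversely, if $s\le t$, then $A\le Z$ or $A\le B$ by Lemma~\ref{tower}~(ii). In both cases $A\le B$.
\end{proof}

\section{Matching Algorithms}

\subsection{The Easy Fragments}

\begin{theorem}\label{fast}
If $\cL$ is easy, then $P_\cL$ can be computed in $O(m\log n)$ time.
\end{theorem}
\begin{proof}
Without temporal operators, $P_\cL=P_\ell$. With $\EX$ we get bisimulation, which takes $O(m\log n)$ time \cite{pt87}. With $\EU$ we get divergence blind stuttering equivalence \cite{rt07a}, and with $\EU$ and $\AU$ we get stuttering equivalence \cite{bcg88}. Both take $O(m\log n)$ time \cite{gjkw17}.

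It remains to consider the language $\cL$ generated by the Boolean connectives and $\AU$. Let $D=\bigcup_{B\in P_\ell}\EG(B)$. This set is definable. It is computed in linear time by repeatedly discarding the states that have no remaining successor with the same label. Let $\cK'$ be obtained from $\cK$ by replacing the outgoing transitions of each state of $D$ by a self-loop. We show that $P_\cL$ is the stuttering partition of $\cK'$.

\smallskip\noindent
(1) \emph{Each formula of $\cL$ has the same value in $\cK$ and $\cK'$, and this value splits no set $\EG(B)$ with $B\in P_\ell$.} We use induction, and only $\AU(S,T)$ needs an argument. In both structures each state of $\EG(B)$ has a successor in $\EG(B)$, and $T$ does not split this set. Hence in both structures $\AU(S,T)\cap D=T\cap D$, and any set that agrees with $T$ on $D$ satisfies the fixpoint equation at the states of $D$. Outside $D$ the two equations are the same. So each of the two least fixpoints solves the other equation, and they coincide.

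\smallskip\noindent
(2) \emph{In $\cK'$ the relation $\equiv$ satisfies $(\EU)$.} Let $s\to s'$ in $\cK'$, and let $C,C'$ be the classes of $s,s'$. We need $C\subseteq\EU(C,C')$, which is trivial if $C=C'$. Otherwise $s\notin D$, so $C\cap D=\varnothing$ and no infinite path stays in $C$. By (\ref{release}), $\EU(C,C')=\ER(C',C\cup C')$. This set is definable in $\cL$ and contains $s$, so it contains $C$.

\smallskip
By (1), $\cL$ induces the same partition on $\cK$ and on $\cK'$. By (2) and Lemma~\ref{local}~(i), adding $\EU$ to $\cL$ does not refine it on $\cK'$.
\end{proof}

\subsection{An Algorithm for All Fragments}

We represent the current disjunctive domain of GPT by a relation $R$, and we use the refiners of Lemma~\ref{local}. Pairs are deleted one at a time, so $R$ need not be transitive during the computation.

Each condition $(f)$, for $f\in\Op$, has a \emph{monitor}, which may \emph{reject} pairs. A rejected pair is put in a queue if it is in $R$ and is not already queued. For the five displayed conditions we require two properties.
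\begin{itemize}
\item[(A)] The monitor rejects $(s,t)$ only if $t$ lies outside the right-hand side of one of the inclusions for $R(s)$.
\item[(B)] After each update, if $(f)$ fails, then the queue is nonempty.
\end{itemize}
A dual operator uses the same monitor on $R^{-1}$.
\begin{center}
{\small
$
\begin{array}{|l|}
\hline
~\textbf{input}\!:\ \text{Kripke structure }(\Sigma,\to,\ell);\\
~R:=\{(s,t)\mid\ell(s)=\ell(t)\};\ \text{initialize the monitors};~\\
~\textbf{while}\ \text{the queue is nonempty}\ \textbf{do}\\
~~~~~~\text{remove a pair from the queue and from }R;\\
~~~~~~\text{update the monitors};\\
~\textbf{endwhile}\\
~\textbf{output}\!:\ \text{the classes of }R\cap R^{-1};\\
\hline
\end{array}
$}
\end{center}

\begin{theorem}\label{all}
For every fragment $\cL$, the preorder $\le$ and the partition $P_\cL$ can be computed deterministically in $nm^{1+o(1)}$ time.
\end{theorem}
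\begin{proof}
The right-hand sides are monotone in $R$, and $\le$ satisfies all the conditions. By (A), $R$ therefore always contains $\le$. By (B) and Corollary~\ref{largest}, the two relations are equal on termination. There are at most $n^2\le nm$ iterations. It remains to implement the monitors. Each of them also applies its rejection rule to the initial relation.

\smallskip\noindent
(1) \emph{Condition $(\EX)$.} For all $s'$ and $t$, keep the counter $|\post(t)\cap R(s')|$. When it becomes zero, $t$ has left $\EX(R(s'))$, and we reject $(s,t)$ for all predecessors $s$ of $s'$. The total cost is $O(nm)$.

\smallskip\noindent
(2) \emph{Condition $(\EF)$.} Compute the s.c.c.'s of $\cK$. For each $s'$ and each component $C$, keep the sum of $|C\cap R(s')|$ and the number of transitions from $C$ to other components whose counter is positive. The component graph is acyclic, so the counter is positive iff $C\subseteq\EF(R(s'))$. When it becomes zero, reject $(s,t)$ for all $t\in C$ and all predecessors $s$ of $s'$. The total cost is $O(nm)$.

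\smallskip\noindent
(3) \emph{Condition $(\AF)$.} The sets $T_s=R(\post(s))$ decrease. We maintain them in total time $O(nm)$ by the counters $|\{s'\in\post(s)\mid s'Rt\}|$. The complement of $\AF(T_s)$ consists of the states that reach a cycle in the subgraph induced by $\Sigma\smallsetminus T_s$. We mark these states, and reject $(s,t)$ when $t$ is marked.

The subgraph only grows. We insert its edges one at a time and maintain its s.c.c.'s by Theorem~\ref{scc}. After inserting $u\to w$, we test whether $w$ is marked or lies in the component of $u$. If so, we mark $u$ and propagate the mark backwards through unmarked states. This is correct: a state that newly reaches a cycle must reach $u$, and then $w$ either reached a cycle before or reaches $u$. The cost is $m^{1+o(1)}$ for each $s$.

\smallskip\noindent
(4) \emph{Condition $(\AU)$.} The inclusion $R(s)\subseteq\AU(R(s),T_s)$ holds iff $R(s)\subseteq\AF(T_s)$ and all successors of states in $R(s)\smallsetminus T_s$ lie in $R(s)\cup T_s$. We run the monitor of (3). We also reject $(s,t)$ when $t\notin T_s$ and $t\to t'$ for some $t'\notin R(s)\cup T_s$. Such a $t$ lies outside $\AU(R(s),T_s)$. For each $s$, a transition is inspected initially and when one of its endpoints leaves $R(s)$ or $T_s$. The additional cost is $O(nm)$.

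\smallskip\noindent
(5) \emph{Condition $(\EU)$.} Let $H_s$ be the subgraph induced by $R(s)$, and let $W_{s'}=R(s')\cup\EX(R(s'))$. The sets $W_{s'}$ are maintained by the counters of (1). Call an s.c.c.\ of $H_s$ \emph{bottom} if no edge of $H_s$ leaves it. Every state of $H_s$ reaches a bottom component. So the inclusion for $s\to s'$ holds if all bottom components meet $W_{s'}$. Conversely, a bottom component that misses $W_{s'}$ is disjoint from $\EU(R(s),R(s'))$.

For each component $C$ of $H_s$ we keep a record. It contains the list of members, the number of edges of $H_s$ leaving $C$, the counters $|C\cap W_{s'}|$ for $s'\in\post(s)$, and the number of these counters that are zero. At the end of an update we inspect each changed record. If its component is nonempty, is bottom and has a zero counter, we reject $(s,t)$ for one member $t$. This satisfies (A). It also satisfies (B), since the pair stays in the queue until it is deleted, and deleting it or moving $t$ changes the record.

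The graph $H_s$ only shrinks, so Theorem~\ref{scc} maintains its s.c.c.'s. When a component splits, a largest part keeps the record, and the states of the other parts move to new records. The parts are found from the changed identifiers. The members with unchanged identifier form at most one part. If it is not a largest one, scanning the whole component costs no more than a constant times the number of changes.

A state $t$ moves at most $\log_2n$ times for each $s$. Moving or deleting it costs $O(\deg(t)+|\post(s)|)$, where $\deg(t)$ counts its incident transitions. This also pays for creating records. Summing over $s$ and $t$ gives $O(nm\log n)$. Finally, when $t$ leaves $W_{s'}$, at most one counter changes for each predecessor of $s'$, which costs $O(nm)$ in total. The $n$ instances of Theorem~\ref{scc} take $nm^{1+o(1)}$ time.
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{main}
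Let $\cL$ be generated by $\wedge$, $\vee$, any set of the ten CTL operators and possibly $\neg$.
\begin{itemize}
\item[{\rm (i)}] If its saturation is one of the five easy fragments, then $P_\cL$ can be computed in $O(m\log n)$ time.
\item[{\rm (ii)}] Otherwise $P_\cL$ can be computed in $nm^{1+o(1)}$ time. Under the $k$-cycle hypothesis, there is no $\varepsilon>0$ for which the equivalence of two given states can be decided in $O(m^{2-\varepsilon})$ time, even if $m\le2n$ and there are at most $17$ labels. For the languages of Theorem~\ref{ef}, two labels are enough.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{fast} and~\ref{all}. If the saturation is not easy, then one of Theorems~\ref{ef}, \ref{af} and~\ref{unb} applies. Fix $k$, and consider a graph $(V,E)$ without isolated vertices. By Section~\ref{graphs}, detecting a $k$-cycle reduces to $O(\log|E|)$ equivalence tests on structures with $O(|E|\log|E|)$ transitions. We obtain $m\le2n$ by adding, for each transition, an isolated state with a self-loop and an existing label. An $O(m^{2-\varepsilon})$-time test with $0<\varepsilon<1$ would thus detect $k$-cycles in $O(|E|^{2-\varepsilon/2})$ time for every $k$.
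\end{proof}

The reductions also give evidence that does not depend on the full hypothesis. Taking $k=3$, an $m^{1+o(1)}$-time algorithm for any of the 76 fragments would detect triangles in $|E|^{1+o(1)}$ time.

For the 72 unbalanced fragments, an $O(m^{2-\varepsilon})$-time algorithm would also find an orthogonal pair in two lists of $N$ nonzero Boolean vectors of dimension $d$ in $N^{2-\varepsilon}d^{O(1)}$ time. To see this, apply Theorem~\ref{unb} with $k=2$ and a single middle vertex adjacent to all others. The layer $V_2$ carries the supports of the first list, and $V_0$ carries the complements of the supports of the second.

\section{Related Work}

The closest lower bound is that of Groote and Martens \cite{gm24}, who show that simulation on labelled transition systems needs quadratic time under the strong exponential time hypothesis. Simulation corresponds to one of our unbalanced fragments, or to its dual. The last step of Theorem~\ref{unb} adapts the standard passage from a preorder to its equivalence that they also use. Groote, Martens and de Vink \cite{gmv23} prove an $\Omega(m\log n)$ bound for bisimulation within the class of partition refinement algorithms. We know of no earlier quadratic lower bound for the equivalence of a CTL fragment with negation.

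Hypotheses of this kind can fail, as has recently happened for 3SUM and APSP \cite{avw26}. We rely on neither of these, nor on an exponential time hypothesis, and Theorems~\ref{ef}, \ref{af} and~\ref{unb} hold without any assumption.

Several of our gadgets have earlier sources. The disjunction in Theorem~\ref{ef} is the device known from the P-hardness of bisimilarity \cite{bgs92} and from Defender's forcing \cite{js08}. Mundhenk and Weiss \cite{mw12} use one variable on preordered models to prove P-hardness of model checking. Selecting a leaf of a binary tree by blocking the siblings along its branch, as in Theorem~\ref{af}, is familiar from fault-tolerant reachability \cite{bcr16}.

On the algorithmic side, Lemma~\ref{local} supplies a family of subrefiners in the sense of \cite[Section~4.3]{rt08}. Conditions $(\EX)$ and $(\EU)$ are the usual definitions of simulation and of divergence blind stuttering simulation \cite{rt09}. The counters in Theorem~\ref{all} come from Henzinger, Henzinger and Kopke \cite{hhk95}. Its bottom components extend the bottom states of Groote and Vaandrager \cite{gv90}, and its handling of splits is the smaller-half technique used in \cite{pt87}. For simulation, the $O(|P_\cL|m)$ algorithms of \cite{rt07b,cece17} are faster than ours. The purpose of Theorem~\ref{all} is to give one bound for every combination of operators.

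\section{Conclusion and Future Work}

Among the CTL fragments with conjunction and disjunction, and under the $k$-cycle hypothesis, the Paige-Tarjan speedup exists only where the problem is trivial or reduces to bisimulation or stuttering equivalence. In all other cases, including the reachability language of Ranzato and Tapparo, the optimal exponent on sparse structures is $2$.

The classification does not settle dense structures. There the $\EF$ partition can be computed in subcubic time, by computing the reflexive transitive closure with fast matrix multiplication and then its bisimulation. It would be interesting to know which other fragments allow this.

Disjunction cannot simply be dropped from Theorem~\ref{all}. With only $\wedge$ and $\AX$, two states are equivalent iff, for every $j$, they reach the same labels in exactly $j$ steps. After adding a rejecting sink as a successor of every state, this includes equivalence of unary nondeterministic automata, which is coNP-hard \cite{sm73}. We leave the classification of the disjunction-free languages open.

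\end{document}
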